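# An LQP Method of Finite Length for Continuous Complementarity Problems with a Minty Solution, with Logarithmic Evaluation Complexity in the Hölder Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** We propose a logarithmic-quadratic proximal (LQP) prediction-correction method for nonlinear complementarity problems in $\mathbb R^n$. Suppose that the mapping $F$ is continuous and that there is a Minty solution, as there is for every solvable monotone problem. We prove that all the points at which $F$ is evaluated form a path of finite length and converge to a solution. No lower bound on the step sizes is assumed. If $F$ is also locally Hölder continuous, the smallest residual decreases geometrically.

Suppose further that $F$ is $1$-Lipschitz and that a Minty solution is known to lie within distance $1$ of the starting point. One choice of a parameter then gives length $O(\sqrt{n\log 2n})$ and residual $\varepsilon$ after $O(n\log(1/\varepsilon)+n^2\log^2 2n)$ evaluations. Another gives length $O(n\log 2n)$ and $O(n\log(2n/\varepsilon))$ evaluations. Even for monotone $F$, deterministic methods need length $\sqrt n/2$ in the worst case, and $\Omega(n\log(1/\varepsilon))$ evaluations when $\varepsilon\le(300n)^{-4}$. Only evaluations of $F$ are counted; the correction step solves auxiliary convex programs.

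**Keywords:** nonlinear complementarity problems, LQP method, Minty solution, finite length, cutting planes, nested convex body chasing.

## 1 Introduction

Let $F:\mathbb R^n_+\to\mathbb R^n$ be continuous. The nonlinear complementarity problem (NCP) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$
Its solutions are the zeros of the residual $e(x)=\min\{x,F(x)\}$, where the minimum is taken componentwise.

The LQP method of Auslender, Teboulle and Ben-Tiba [3] replaces the subproblems of the proximal point algorithm by equations with positive solutions. He, Liao and Yuan [10] and Bnouhachem et al. [4] solved these equations roughly and then corrected the resulting predictor. Bnouhachem, Ou-yassine, Noor and Lakhnati [5] included the previous search direction in the correction. Their main theorem states that the iterates converge to a solution if $F$ is monotone, (1) is solvable, and the step sizes stay away from zero. It gives no rate and no bound on the distance travelled.

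Two lines of work lead beyond this theorem. The first keeps the convergence of the iterates and weakens the assumptions. Solodov and Svaiter [15] treated continuous pseudomonotone mappings, and Ye and He [18] needed only continuity and a Minty solution. The latter method projects successively onto nested convex sets. Such sequences have finite length by the theory of self-contracted curves [7], with a constant that grows at least exponentially in $n$. These methods, like the recent adaptive extragradient methods of [13], come with no geometric rate in the absence of an error bound or a similar condition.

The second line uses cutting planes. Anagnostides, Farina, Sandholm and Zhang [1] combined an extragradient step with the ellipsoid method. For Lipschitz problems with a Minty solution they obtained a complexity polynomial in $n$ and $\log(1/\varepsilon)$. Faster cutting plane methods [11, 16, 17] need only $O(n\log(n/\varepsilon))$ cuts, and Soleymani, Farina and Jaillet [14] used one of them for Minty inclusions. These complexity results locate one good point and do not assert that the trial points converge. Remark 1 shows how the classical centers can oscillate forever.

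In this paper one LQP method has the advantages of both lines. Assume that $F$ is continuous and, to simplify this summary, that a Minty solution is known to lie within distance $R$ of the starting point. Let $\omega$ be a local modulus of continuity of $F$, which the method does not need to know. Theorem 3 shows that all the trial points converge to a solution. For $0<\delta\le R$ it gives the following bounds, depending on a parameter $\Lambda$.

| $\Lambda$ | length of the whole infinite path | evaluations until some residual is at most $\max\{\delta,6\omega(\delta)\}$ |
|---|---|---|
| $0$ | $O(R\sqrt{n\log 2n})$ | $O(n\log(R/\delta)+n^2\log^2 2n)$ |
| $n\log^2 2n$ | $O(Rn\log 2n)$ | $O(n\log(2nR/\delta))$ |

If $R$ is unknown, the method finds it by doubling, at the cost of a logarithmic factor in the number of evaluations. Section 4 concerns deterministic methods on monotone Lipschitz problems. It shows that the first length bound is optimal up to the factor $\sqrt{\log 2n}$, and that for small tolerances the second evaluation bound is optimal up to a constant.

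The length bound is related to nested convex body chasing. Argue et al. [2] introduced cutting plane ideas into that problem. Bubeck et al. [6] reached the order $\sqrt{n\log n}$ with centroids carrying a Gaussian weight, and our quadratic penalty is modelled on that weight. Thus neither order of magnitude is new by itself. To our knowledge, it is new that a single sequence of trial points has both finite length and logarithmic complexity, even for monotone Lipschitz $F$. We obtain this from a hierarchy of centers, each attracted to a coarser one that moves much less often.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $\mathbf 1$ for the vector of ones, and $\log$ for the natural logarithm. The letter $C$ denotes absolute constants, which may change from line to line. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies
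$$(z-P_K[z])^T(u-P_K[z])\le0\qquad(u\in K). \tag{2}$$

**Definition 1.** A point $u\ge0$ is a *Minty solution* of (1) if $F(x)^T(x-u)\ge0$ for all $x\ge0$. The set of these points is denoted by $\Omega_M$.

The set $\Omega_M$ is closed and convex. A solution $u$ of (1) satisfies $F(u)^T(x-u)\ge0$ for all $x\ge0$. Hence it belongs to $\Omega_M$ if $F$ is monotone, or only pseudomonotone.

Inequality (5) below is a form of the basic LQP inequality of [3].

**Lemma 1.** *Let $0<\mu<1$, $x>0$ and $q\in\mathbb R^n$. The equations*
$$q_i+\tilde x_i-(1-\mu)x_i-\mu x_i^2/\tilde x_i=0\qquad(1\le i\le n) \tag{3}$$
*have the positive solution $\tilde x_i=\frac12\big(s_i+\sqrt{s_i^2+4\mu x_i^2}\big)$, where $s=(1-\mu)x-q$. It satisfies*
$$\tfrac13\|\min\{x,q\}\|\le\|x-\tilde x\|\le\|\min\{x,q\}\| \tag{4}$$
*and, for all $u\ge0$,*
$$(\tilde x-u)^Tq\le(1+\mu)(\tilde x-u)^T(x-\tilde x)+\mu\|x-\tilde x\|^2. \tag{5}$$

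**Proof:** The formula for $\tilde x_i$ comes from a quadratic equation. With $t=x_i-\tilde x_i$, equation (3) reads
$$q_i=t(1+\mu x_i/\tilde x_i)=(1+\mu)t+\mu t^2/\tilde x_i .$$
Multiplying by $\tilde x_i-u_i$ and summing gives (5).

If $q_i\le0$, then $\tilde x_i\ge x_i$ and $|t|\le|q_i|\le2|t|$. If $q_i>0$, then $0<t\le\min\{x_i,q_i\}$. In that case either $\tilde x_i\ge x_i/2$ and $q_i\le3t$, or $x_i<2t$. This proves (4). □

For $q=\beta_kF(x^k)$ and $x=x^k$, denote the solution of (3) by $\tilde x^k$ and put
$$\xi^k=\beta_k\big(F(\tilde x^k)-F(x^k)\big),\quad d^k=x^k-\tilde x^k+\frac{\xi^k}{1+\mu},\quad \varphi_k=\frac{\|x^k-\tilde x^k\|^2+(x^k-\tilde x^k)^T\xi^k}{1+\mu}. \tag{6}$$
The method of [5] chooses $\beta_k$ so that $\|\xi^k\|\le\eta\|x^k-\tilde x^k\|$, with $\eta<1$. It then makes a projection step governed by $\varphi_k/\|d^k\|^2$, and combines that step with the previous direction. Its convergence theorem is quoted only for comparison.

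**Theorem 1** [5, Theorem 4]. *If $F$ is monotone, (1) is solvable and $\inf_k\beta_k>0$, then the iterates of that method converge to a solution of (1).*

We keep the predictor and the quantities (6). They define a half-space containing $\Omega_M$, and our new iterate is a center constructed from all these half-spaces. The choice of the center matters.

**Remark 1.** Take a triangle with vertices $a=(0,0)$, $b=(1,0)$ and $z$. Replace $z$ alternately by $(z+a)/2$ and $(z+b)/2$. Each replacement is a cut along a median. It therefore passes through the center of gravity, which is also the center of the largest inscribed ellipse. The first coordinates of these centers have the two cluster points $4/9$ and $5/9$.

An *ellipsoid* is a set $E=p+B\mathbb B$ with $B$ symmetric positive definite, and we put $v(E)=\det B$. The next lemma is a variant of the volume inequality behind the method of inscribed ellipsoids [16]. We need the position of the new center, so we give a proof.

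**Lemma 2.** *Let $E,E'$ be ellipsoids with centers $p,p'$, and suppose that $p\notin\operatorname{int}E'$. Then $\operatorname{conv}(E\cup E')$ contains an ellipsoid $E''$ with center $(p+p')/2$ and*
$$v(E'')^2\ge\tfrac{15}{14}\,v(E)\,v(E').$$

**Proof:** The statement is affinely invariant. Map $E$ to a ball, align the axes of $E'$ with the coordinate axes, rescale the coordinates and translate. We may then assume that
$$E=-z+(I-A)\mathbb B,\qquad E'=z+(I+A)\mathbb B,$$
where $A=\operatorname{diag}(s_i)$ and $s=\max_i|s_i|<1$. The hypothesis gives $\|(I+A)^{-1}2z\|\ge1$, so $2\|z\|\ge1-s$.

Put $M=I-\frac12A^2+\frac13zz^T$ and $E''=M^{1/2}\mathbb B$. For a unit vector $\theta$, let $a=\theta^Tz$ and $b=\theta^TA\theta$. The support function of the convex hull at $\theta$ is at least
$$\max\{1-a-b,\ 1+a+b\}=1+|a+b|.$$
Since $a^2\le3(a+b)^2+\frac32b^2$ and $b^2\le\|A\theta\|^2$, we have $\theta^TM\theta\le1+(a+b)^2$. Thus $E''$ lies in the convex hull. Finally,
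$$\frac{v(E'')^2}{v(E)v(E')}\ge\Big(1+\frac{\|z\|^2}{3}\Big)\prod_i\frac{1-s_i^2/2}{1-s_i^2}\ge1+\frac{(1-s)^2}{12}+\frac{s^2}{2}\ge\frac{15}{14}.\qquad\square$$

## 3 Iterative method and convergence results

### 3.1 The selection rule

The correction uses a rule that receives, one at a time, nonempty closed convex sets and tolerances
$$\mathbb B\supset K_1\supset K_2\supset\cdots,\qquad 1\ge t_1\ge t_2\ge\cdots>0. \tag{7}$$
The sequence may be finite. At time $k$ the rule returns a point within distance $t_k$ of $K_k$, without knowing the later sets. For $0<t\le1$ put
$$\ell(t)=\log(4\sqrt n/t),$$
so that $\ell(t)>1$.

**Centers.** A *guide* is a triple $G=(c,\rho,w)$ with $c\in\mathbb R^n$, $0<\rho\le1$ and $w\ge n\ell(\rho)$. For an ellipsoid $E$ with center $p$ and a polytope $Q$ with nonempty interior, define
$$\Phi_G(E)=-\log v(E)+\frac{w}{\rho^2}\|p-c\|^2,\qquad V_G(Q)=\inf_{E\subset Q}\Phi_G(E). \tag{8}$$
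A *$G$-center* of $Q$ is the center of any ellipsoid $E\subset Q$ with $\Phi_G(E)\le V_G(Q)+1/200$. An inequality $a^Tu\le b$ holds on $E=p+B\mathbb B$ exactly when $\|Ba\|+a^Tp\le b$. So (8) is a convex program in $(p,B)$, and it has to be solved only to a fixed accuracy.

**Trackers.** A *tracker* receives data (7) and guides $G_k=(c_k,\rho_k,w_k)$ with $\operatorname{dist}(c_k,K_k)\le\rho_k$. It stores a point $p$ and its own polytope $Q$, initially $[-2,2]^n$. At time $k$ it acts as follows.

1. If $k=1$ or $G_k\ne G_{k-1}$, let $p$ be a $G_k$-center of $Q$.
2. While $\operatorname{dist}(p,K_k)>t_k$, *cut* $Q$ with the half-space $\{u:(p-P_{K_k}[p])^T(u-p)\le0\}$, and let $p$ be a $G_k$-center of the new $Q$.
3. Return $p_k=p$.

**Levels.** Put $r_0=1$ and
$$\kappa_j=(4000n)^{2^j},\qquad r_j=\kappa_j^{-12}\qquad(j\ge1),$$
and write $\ell_j=\ell(r_j)$. Level $0$ returns $c_k^0=0$ at all times. For $j\ge1$, level $j$ is a tracker for the sets $K_k$, with the constant tolerance $r_j$ and the guides $(c_k^{j-1},r_{j-1},n\ell_{j-1})$. Its output is denoted by $c_k^j$.

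**The rule.** Fix $\Lambda\ge0$, and let $m(k)$ be the least $m\ge1$ with $r_m\le k^{-2}$. The *selection rule* is one further tracker, with the tolerances $t_k$ and the guides
$$G_k=\begin{cases}\big(0,\ 1,\ n2^{\lceil\log_2\ell(t_k)\rceil}\big)&\text{if }\ell(t_k)\le\Lambda\quad(\text{early times}),\\[2pt] \big(c_k^{m(k)},\ r_{m(k)},\ n\ell_{m(k)}\big)&\text{if }\ell(t_k)>\Lambda\quad(\text{late times}).\end{cases} \tag{9}$$
At time $k$ only the levels $j\le m(k)$ are needed. When a level is first needed, it is run on the stored sets $K_1,\dots,K_k$.

### 3.2 The method

Choose $x^0\ge0$, $R_0>0$, $0<\mu<1$ and $\Lambda\ge0$. The method works in rounds, the first with radius $R=R_0$. A round starts with a fresh copy of the selection rule and with
$$S_1=\{u\ge0:\|u-x^0\|\le R\},\qquad\delta_1=R.$$
Its $k$th iteration has three steps.

**First step (correction):** Give $K_k=(S_k-x^0)/R$ and $t_k=\delta_k/(60R)$ to the selection rule, which returns $p_k$. Put
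$$y^k=x^0+Rp_k,\qquad x^k=P_{\mathbb R^n_+}[y^k]+\frac{\delta_k}{60\sqrt n}\mathbf 1. \tag{10}$$

**Second step (prediction):** If $\|e(x^k)\|\le\delta_k$, put $\tilde x^k=x^k$ and call the iteration *null*. Otherwise choose $\beta_k\in(0,1)$ with
$$\|\min\{x^k,\beta_kF(x^k)\}\|=\delta_k, \tag{11}$$
and compute $\tilde x^k$ and the quantities (6). Call the iteration *serious* if
$$\|\xi^k\|\le\tfrac12\|x^k-\tilde x^k\|, \tag{12}$$
and *null* if not.

**Third step (update):** After a null iteration put $S_{k+1}=S_k$ and $\delta_{k+1}=\delta_k/2$. After a serious iteration put $\delta_{k+1}=\delta_k$ and
$$S_{k+1}=S_k\cap H_k,\qquad H_k=\{u:(x^k-u)^Td^k\ge\varphi_k\}.$$
If $S_{k+1}$ is empty, start a new round with radius $2R$.

**Remark 2.** The square of the left side of (11) is a continuous piecewise quadratic function of $\beta_k$. It equals $0$ at $0$ and $\|e(x^k)\|^2$ at $1$. Hence $\beta_k$ exists and is found without further evaluations. Each iteration evaluates $F$ only at $x^k$ and $\tilde x^k$, and both points are positive.

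### 3.3 Convergence

A *run* of a sequence is a maximal interval of indices on which the sequence is constant.

**Lemma 3.** *The loop of a tracker always terminates, and the following statements hold.*

*(a) $\operatorname{dist}(p_k,K_k)\le t_k$ and $\|p_k-c_k\|\le3\rho_k$.*

*(b) The sequence $p_1,\dots,p_T$ has at most $20n\ell(t_T)+101\sum w$ runs. The sum has one term for each run of $G_1,\dots,G_T$, namely the third component of its guide.*

*(c) If $G_k=(c,\rho,w)$ for $T'\le k\le T$, then*
$$\sum_{k=T'}^{T-1}\|p_{k+1}-p_k\|\le\frac{4\rho}{\sqrt w}\big(n\ell(t_T)+5w\big).$$

**Proof:** At a cut made at time $k$, the vector $a=p-P_{K_k}[p]$ has $\|a\|>t_k$. By (2), $a^T(u-p)\le-\|a\|^2$ for $u\in K_k$. Together with (7), this shows that throughout time $k$
$$K_k+t_k\mathbb B\subset Q\subset[-2,2]^n .$$
Put $U(Q)=\inf_{E\subset Q}(-\log v(E))$. This quantity never decreases. Up to time $T$ it lies between $-n\log(4\sqrt n)$ and $-n\log t_T$, so its total increase is at most $n\ell(t_T)$.

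Let $G=(c,\rho,w)$ be the current guide, and choose $u\in K_k$ with $\|u-c\|\le\rho$. Shrink any ellipsoid in $Q$ towards $u$ in the ratio $\rho/(4\sqrt n)$. It stays in $Q$, and $-\log v$ increases by $n\ell(\rho)\le w$. Since $\operatorname{diam}Q\le4\sqrt n$, its new center is within $2\rho$ of $c$. Therefore
$$U(Q)\le V_G(Q)\le U(Q)+5w. \tag{13}$$
It follows that a $G$-center $p$ satisfies $w\|p-c\|^2/\rho^2\le5w+1/200$, and so $\|p-c\|\le3\rho$.

Consider a cut that changes $(Q,p)$ into $(Q',p')$, and let $E,E'$ be the ellipsoids that define the two centers. The point $p$ lies on the cutting hyperplane, so Lemma 2 applies. It gives $E''\subset Q$ with
$$2V_G(Q)\le2\Phi_G(E'')\le\Phi_G(E)+\Phi_G(E')-\log\frac{15}{14}-\frac{w}{2\rho^2}\|p-p'\|^2 .$$
Since $\log\frac{15}{14}-\frac1{100}>\frac1{20}$, we obtain
$$V_G(Q')-V_G(Q)\ge\frac1{20}+\frac{w}{2\rho^2}\|p-p'\|^2\ge\frac{\sqrt w}{4\rho}\|p-p'\|. \tag{14}$$

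Suppose that $U$ increases by $\Delta$ while the guide stays equal to $G$. By (13), $V_G$ increases by at most $\Delta+5w$. By (14), there are at most $20\Delta+100w$ cuts in this period. This proves termination and (a).

Including its first center, a run of the guides produces at most $20\Delta+101w$ centers. Summing over the runs gives (b). Summing the last bound in (14) gives (c). □

A tracker thus stays near its guide and pays a bounded price for each change of the guide. We now apply this at every level.

**Theorem 2.** *For all data (7), the selection rule returns points with $\operatorname{dist}(p_k,K_k)\le t_k$ and*
$$\sum_k\|p_{k+1}-p_k\|\le C\sqrt{n(\Lambda+\log 2n)}. \tag{15}$$
*The number of runs of $p_1,\dots,p_T$ is at most*
$$Cn\ell(t_T)+C\chi_T\,n^2\log^2 2n+T/2, \tag{16}$$
*where $\chi_T=1$ if $\ell(t_T)>\Lambda$, and $\chi_T=0$ otherwise.*

**Proof:** We have $\operatorname{dist}(0,K_k)\le1$. By Lemma 3(a) and induction on $j$, all the guides are admissible, and
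$$\operatorname{dist}(c_k^j,K_k)\le r_j,\qquad\|c_k^j-c_k^{j-1}\|\le3r_{j-1}. \tag{17}$$
The same lemma gives $\operatorname{dist}(p_k,K_k)\le t_k$. In particular $\|p_k\|\le2$.

*The levels.* Let $N_j$ be the number of runs of $(c_k^j)_k$, and let $L_j$ be its length. For $j\ge1$ we have $\ell_j\le13\log\kappa_j\le13\sqrt{\kappa_j}$ and $\sqrt{\kappa_j}\ge4000n$. Hence
$$121n\ell_j\le\kappa_j/2. \tag{18}$$
Lemma 3(b) gives
$$N_j\le20n\ell_j+101n\ell_{j-1}N_{j-1}\le121n\ell_jN_{j-1}.$$
Since $N_0=1$, it follows that
$$N_1\le121n\ell_1,\qquad N_j\le2^{-j}\kappa_1\cdots\kappa_j\le2^{-j}\kappa_j^2. \tag{19}$$

Level $1$ has a constant guide. Both $\ell_0$ and $\ell_1$ lie between positive absolute multiples of $\log 2n$. So Lemma 3(c) gives
$$L_1\le\frac{4(n\ell_1+5n\ell_0)}{\sqrt{n\ell_0}}\le C\sqrt{n\log 2n}.$$
By (17), each nonzero move of level $j$ exceeds the simultaneous move of level $j-1$ by at most $6r_{j-1}$. For $j\ge2$ we have $\kappa_j^2=\kappa_{j-1}^4$, and therefore
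$$L_j\le L_{j-1}+6r_{j-1}N_j\le L_{j-1}+6\cdot2^{-j}.$$
Thus $L_j\le L_1+3$ for every $j$.

*The length.* The early times form an initial interval. Each run of early guides has its own value $w=n2^i\le2n\Lambda$, and $n\ell(t_k)\le w$ on that run. By Lemma 3(c), the length within the run is at most $24\sqrt w$. The move that leaves the run has length at most $4$. Summing a geometric series bounds all these moves by $C\sqrt{n\Lambda}$.

Now fix $T$ and put $M=m(T)$. For late $k\le T$, Lemma 3(a) and (17) give
$$\|p_k-c_k^M\|\le3r_{m(k)}+3\sum_{j\ge m(k)}r_j\le9r_{m(k)}\le9k^{-2}.$$
So the length over the late times up to $T$ is at most $L_M+18\sum_kk^{-2}\le L_1+33$. This bound is independent of $T$, and (15) follows.

*The number of runs.* We apply Lemma 3(b). The values $w$ of the early runs up to time $T$ add up to at most $4n\ell(t_T)$. If $\chi_T=0$, there are no other runs.

Otherwise, at most $N_j$ late runs use level $j$. The late runs therefore contribute at most
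$$W=101\sum_{j=1}^Mn\ell_jN_j$$
to the bound in Lemma 3(b). If $M=1$, then $W\le Cn^2\log^2 2n$ by (19). If $M\ge2$, then $r_{M-1}>T^{-2}$, and (18) and (19) give
$$W\le\tfrac12\kappa_M^3=\tfrac12\kappa_{M-1}^6=\tfrac12r_{M-1}^{-1/2}<T/2 .$$
This proves (16). □

The next lemma connects the selection rule with the NCP. A failure of (12) certifies a small residual, and a success forces the center to move. The use of a predictor to obtain a strict cut within a cutting plane method is the idea of [1].

**Lemma 4.** *In every iteration $\|x^k-\tilde x^k\|\le\delta_k$, and both points lie within distance $3R$ of $x^0$. Moreover:*

*(a) In a null iteration, $\|e(x^k)\|\le\max\{\delta_k,\ 6\|F(\tilde x^k)-F(x^k)\|\}$.*

*(b) In a serious iteration, $\Omega_M\subset H_k$. If the round continues, then $\|y^{k+1}-y^k\|\ge\delta_k/30$.*

**Proof:** If a predictor is computed, (4) and (11) give
$$\delta_k/3\le\|x^k-\tilde x^k\|\le\delta_k .$$
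Also $\operatorname{dist}(y^k,S_k)\le\delta_k/60$, so (10) gives $\|x^k-x^0\|\le R+\delta_k/30$. The first assertions follow because $\delta_k\le R$.

(a) Suppose that $\|e(x^k)\|>\delta_k$ and that (12) fails. Then $\beta_k\|F(\tilde x^k)-F(x^k)\|>\delta_k/6$. Since $0<\beta_k<1$, a componentwise comparison gives
$$\beta_k\|e(x^k)\|\le\|\min\{x^k,\beta_kF(x^k)\}\|=\delta_k .$$
These two inequalities prove (a).

(b) For $u\in\Omega_M$, inequality (5) gives
$$0\le(\tilde x^k-u)^T\big(\beta_kF(x^k)+\xi^k\big)\le(1+\mu)(\tilde x^k-u)^Td^k+\mu\|x^k-\tilde x^k\|^2 .$$
By (6), the right side equals $(1+\mu)\big((x^k-u)^Td^k-\varphi_k\big)$. Hence $u\in H_k$.

By (12),
$$(1+\mu)\varphi_k\ge\tfrac12\|x^k-\tilde x^k\|^2,\qquad(1+\mu)\|d^k\|\le\tfrac52\|x^k-\tilde x^k\| .$$
So every point of $H_k$ is at distance at least $\|x^k-\tilde x^k\|/5\ge\delta_k/15$ from $x^k$. If the round continues, choose $u\in S_{k+1}$ with $\|y^{k+1}-u\|\le\delta_k/60$. Since $u\ge0$,
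$$\|y^k-u\|\ge\|P_{\mathbb R^n_+}[y^k]-u\|\ge\frac{\delta_k}{15}-\frac{\delta_k}{60}=\frac{\delta_k}{20}.$$
The triangle inequality completes the proof. □

We can now state the main result. In its statement, the iterations of all rounds are numbered consecutively.

**Theorem 3.** *Let $F$ be continuous and $\Omega_M\ne\emptyset$. Let $J\ge0$ be the least integer such that $\bar R=2^JR_0\ge\operatorname{dist}(x^0,\Omega_M)$, and put*
$$\omega(t)=\max\big\{\|F(u)-F(u')\|:\ u,u'\in\mathbb R^n_+\cap(x^0+3\bar R\,\mathbb B),\ \|u-u'\|\le t\big\}.$$

*(i) The sequences $\{x^k\}$ and $\{\tilde x^k\}$ converge to the same solution of (1), and*
$$\sum_{k\ge1}\big(\|x^k-x^{k-1}\|+\|x^k-\tilde x^k\|\big)\le C\bar R\sqrt{n(\Lambda+\log 2n)}. \tag{20}$$

*(ii) For every $0<\delta\le R_0$ there is an index*
$$k\le C(J+1)\Big(n\log\frac{2n\bar R}{\delta}+n^2\log^2 2n\Big) \tag{21}$$
*with $\|e(x^k)\|\le\max\{\delta,6\omega(\delta)\}$. If $\Lambda\ge n\log^2 2n$, the term $n^2\log^2 2n$ can be omitted.*

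**Proof:** By Lemma 4(b), a round with radius $\bar R$ never ends. So there are at most $J+1$ rounds, and the last one is infinite.

*Proof of (20).* Consider a round with radius $R$, with its own numbering. By (10),
$$\|x^{k+1}-x^k\|\le R\|p_{k+1}-p_k\|+(\delta_k-\delta_{k+1})/60 .$$
The values $\delta_k$ of the null iterations add up to at most $2R$. By Lemma 4(b), those of the serious iterations add up to at most $R+30R\sum_k\|p_{k+1}-p_k\|$. The move into the round has length at most $6R$.

Using (15) and $\|x^k-\tilde x^k\|\le\delta_k$, we see that the round contributes at most $CR\sqrt{n(\Lambda+\log 2n)}$. The radii add up to at most $2\bar R$, and (20) follows.

*Proof of (ii).* Call an iteration *good* if it is null and $\delta_k\le\delta$. By Lemma 4, a good iteration has the required residual.

Suppose that none of the first $T$ iterations of a round is good. Then $\delta_T>\delta/2$, so
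$$\ell(t_T)\le\log(480\sqrt n\,R/\delta).$$
At most $\log_2(2R/\delta)$ of these iterations are null. By Lemma 4(b), every serious iteration $k<T$ has $p_{k+1}\ne p_k$. Hence $T$ is at most $\log_2(2R/\delta)$ plus the number of runs of $p_1,\dots,p_T$. Inserting (16) and moving $T/2$ to the left gives
$$T\le Cn\log\frac{2nR}{\delta}+C\chi_T\,n^2\log^2 2n. \tag{22}$$
If $\Lambda\ge n\log^2 2n$, then $\chi_Tn^2\log^2 2n\le n\ell(t_T)$, and the first term absorbs the second. Summing (22) over the rounds proves (ii).

*Convergence.* By (20), both sequences converge to one point $x^\infty\ge0$. Apply (22) to the infinite round with arbitrarily small $\delta$. It shows that this round has infinitely many null iterations, so $\delta_k\to0$. Since $F$ is uniformly continuous on compact sets, Lemma 4(a) gives $e(x^k)\to0$ along these iterations. By continuity, $e(x^\infty)=0$. □

**Corollary 1.** *In Theorem 3, suppose also that $\omega(t)\le Lt^\nu$, with $L>0$ and $0<\nu\le1$. For every $\varepsilon>0$, an iterate with $\|e(x^k)\|\le\varepsilon$ occurs within the bound (21) for*
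$$\delta=\min\{R_0,\ \varepsilon,\ (\varepsilon/(6L))^{1/\nu}\}.$$
*In particular, $\min_{i\le k}\|e(x^i)\|$ tends to zero at a geometric rate.*

**Remark 3.** Compared with Theorem 1, Theorem 3 needs neither monotonicity nor a condition on $\beta_k$, and it adds finite length and a rate. The method uses no knowledge of $L$, $\nu$ or $\varepsilon$, and no error bound is assumed. The limit solves (1), but is not claimed to be a Minty solution.

The price is a more expensive correction than that of [5]. The half-spaces are stored, and convex programs have to be solved. The rate concerns the best iterate and counts only evaluations of $F$. The constants are large, and we make no claim about practical speed.

## 4 Lower bounds

Let $x^0=2\cdot\mathbf 1$. Let $\mathcal F$ be the class of monotone $1$-Lipschitz mappings for which (1) has a solution within distance $1$ of $x^0$. A *deterministic method* chooses queries $z^1,z^2,\ldots\in\mathbb R^n_+$, each as a function of the values of $F$ at the earlier queries. On $\mathcal F$, Theorem 3 applies with $R_0=\bar R=1$, $J=0$ and $\omega(t)\le t$.

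We adapt two classical adversary arguments to the NCP: the cube example of Friedman and Linial [8], and the resisting oracle of Nemirovski and Yudin [12]. Local smoothing is used as in Guzmán and Nemirovski [9].

**Lemma 5.** *Let $f:\mathbb R^n\to[0,\infty)$ be convex and $1$-Lipschitz, with $f(x^*)=0$ and $\|x^*-x^0\|\le1$. For $0<\tau<1$ put*
$$F(x)=x-\arg\min_u\big\{\tau f(u)+\tfrac12\|u-x\|^2\big\}.$$
*Then $F\in\mathcal F$, the value $F(x)$ is determined by the restriction of $f$ to $x+2\tau\mathbb B$, and*
$$\|e(x)\|\,\|x-x^*\|\ge\tau(f(x)-\tau)\qquad(x\ge0). \tag{23}$$

**Proof:** The identity minus a proximal mapping is firmly nonexpansive, and $F(x^*)=0$. So $F\in\mathcal F$.

The minimizer $u=x-F(x)$ satisfies $F(x)\in\tau\partial f(u)$, whence $\|F(x)\|\le\tau$. It is therefore interior to $x+2\tau\mathbb B$. Local minimizers of convex functions are global, which proves the second assertion.

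Next,
$$F(x)^T(x-x^*)\ge F(x)^T(u-x^*)\ge\tau f(u)\ge\tau(f(x)-\tau).$$
If $e_i(x)\ne F_i(x)$, then $0\le x_i<F_i(x)<1\le x_i^*$, so the $i$th term on the left is negative. Dropping these terms and applying the Cauchy–Schwarz inequality gives (23). □

**Theorem 4.** *Consider any deterministic method.*

*(i) Suppose that $\inf_k\|e(z^k)\|=0$ for every $F\in\mathcal F$. Then, for some $F\in\mathcal F$, the path $x^0,z^1,z^2,\dots$ has length at least $\sqrt n/2$.*

*(ii) If $0<\varepsilon\le(300n)^{-4}$, there is an $F\in\mathcal F$ such that $\|e(z^k)\|>\varepsilon$ for all $k\le\frac n{15}\log(1/\varepsilon)$.*

**Proof:** (i) Put $h=n^{-1/2}$, $\theta=1/(12n)$ and $\tau=\theta^nh/8$. We apply Lemma 5 to
$$f(x)=\max\Big\{0,\ \max_{1\le i\le n}\theta^i\big(h-s_i(x-x^0)_i\big)\Big\},\qquad x^*=x^0+hs,$$
where the signs $s_i=\pm1$ are chosen in order while the method runs.

Call a query $z$ *blocked* if $s_j(z-x^0)_j\le h/2$ for some sign already chosen. If a query is not blocked and signs remain, choose the next one so that $s_i(z-x^0)_i\le0$. The query then becomes blocked.

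Let $z$ be blocked when $i$ signs have been chosen, and let $\|z-x^0\|\le\sqrt n$. On $z+2\tau\mathbb B$, one of the first $i$ terms is at least $\theta^ih/4$. Every later term is at most $3\sqrt n\,\theta^{i+1}=\theta^ih/4$ there. So $F(z)$ does not depend on the later signs, and the answers are consistent with every completion of $s$.

If some query has $\|z-x^0\|>\sqrt n$, we complete $s$ arbitrarily and are done. Otherwise, fix arbitrarily any signs that are never chosen. Every blocked query has $f(z)\ge4\tau$, so (23) bounds its residual below by $3\tau^2/(\sqrt n+1)$. By hypothesis, some query therefore remains unblocked, which is possible only after all $n$ signs have been chosen.

From the query at which $s_i$ is chosen to the next query that arrives unblocked, the $i$th coordinate changes by more than $h/2$. These $n$ parts of the path do not overlap. Its length is thus at least $nh/2=\sqrt n/2$.

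(ii) Put
$$m=\Big\lceil\frac{\log(1/\varepsilon)}{2\log1280}\Big\rceil,\qquad h_j=\frac{5^{-j}}{2\sqrt n},\qquad\tau=\frac{80^{-m}h_0}{16n},\qquad b^0=x^0 .$$
Divide the first $nm$ queries into batches $j=0,\dots,m-1$ of size $n$.

Let $z$ be the $t$th query of batch $j$. Among the indices not yet used in this batch, choose $i=i(j,t)$ to maximize $|(z-b^j)_i|$. Choose a sign $s_i^j$ with $s_i^j(z-b^j)_i\ge0$, and put
$$a_{jt}(x)=s_i^j(x-b^j)_i-\frac{th_j}{4n}.$$
After the batch put $b^{j+1}=b^j-h_js^j$. Define
$$g_j(x)=\max\Big\{\|x-b^j\|_\infty-2h_j,\ \max_ta_{jt}(x)\Big\},\qquad f=\max\Big\{0,\ \max_{j<m}16^{-j}\big(g_j+\tfrac34h_j\big)\Big\},$$
and let $x^*=b^m$.

Each $g_j$ is $1$-Lipschitz in the maximum norm. We have $g_j(b^{j+1})\le-h_j$ and $\|x^*-b^{j+1}\|_\infty\le h_j/4$. Hence $f(x^*)=0$. Also $\|x^*-x^0\|\le5/8$, so Lemma 5 applies.

We check that $F(z)$ does not depend on later choices. Since $4\tau\le h_j/(4n)$, on $z+2\tau\mathbb B$ we have $a_{jt'}\le a_{jt}$ for $t'>t$, and $g_j\ge a_{jt}\ge-h_j/2$.

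Now let $j+1<m$, and let $x$ be any point with $g_j(x)\ge-h_j/2$. Then $\|x-b^{j+1}\|_\infty\ge h_j/2$, so $g_{j+1}(x)>0$. Moreover $g_{j+1}(x)\le\|x-b^{j+1}\|_\infty\le g_j(x)+3h_j$, which gives
$$g_{j+1}(x)+\tfrac34h_{j+1}\le16\big(g_j(x)+\tfrac34h_j\big).$$
By induction, the terms of $f$ from later batches do not exceed the $j$th term on $z+2\tau\mathbb B$. The answers are therefore consistent.

Finally, $f(z)\ge16^{-j}h_j/4\ge2\tau$, and
$$\|z-x^*\|_\infty\le g_j(z)+\tfrac{13}4h_j\le16\big(g_j(z)+\tfrac34h_j\big)\le16^mf(z).$$
By (23) and the bound on $\varepsilon$, each of the first $nm$ queries satisfies
$$\|e(z)\|\ge\frac{\tau}{2\sqrt n\,16^m}=\frac{1280^{-m}}{64n^2}\ge\frac{\sqrt\varepsilon}{81920\,n^2}>\varepsilon .$$
Since $2\log1280<15$, this proves (ii). □

**Remark 4.** Consider deterministic methods on $\mathcal F$, and let $\varepsilon\le(300n)^{-4}$. With $\Lambda=n\log^2 2n$, our method has finite length and uses the optimal number of evaluations up to a constant factor. With $\Lambda=0$, its length is optimal up to $O(\sqrt{\log 2n})$, and its number of evaluations is optimal up to a constant once $\log(1/\varepsilon)\ge n\log^2 2n$. We do not know whether the term $n^2\log^2 2n$ can be removed while the length stays $O(\sqrt{n\log 2n})$.
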